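\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Block-Normalized AdaGrad: A Convergence Proof from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Yu, Huang, Lin, Salakhutdinov and Carbonell that AdaGrad with block-normalized gradients converges at rate $O(1/\sqrt T)$ on convex problems. The argument has two steps: 1) writing one update of one coordinate as an identity, in which the whole error is a bounded multiple of the increment of the AdaGrad accumulator; 2) adding up these identities. It uses no auxiliary lemma and no summation by parts. Both inequalities of the theorem are obtained with their original assumptions and constants.
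\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic gradients of a deep network can differ greatly in size from one layer to the next. \citet{Yu17} address this by normalizing each block of the gradient separately, and they support their experiments with one theorem: a block-normalized version of AdaGrad, called AdaGradBNG, converges at rate $O(1/\sqrt T)$ when the loss is convex and the gradients and iterates are bounded.

The difficulty in such a theorem is that the step sizes depend on the data. Expanding the squared distance to a solution produces two errors, one because the metric changes and one because the step has positive length. The usual analysis sums each error over time and then estimates the two sums by different arguments. The first is handled by summation by parts. The second needs a lemma on sums of the form $\sum_t a_t/\sqrt{a_1+\dots+a_t}$, which Yu et al.\ quote from \citet{Duchi11}.

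In this paper, we observe that neither sum has to be formed, because the two errors have a common factor. Let $\sigma_t$ be the accumulator of one coordinate. The metric in that coordinate changes by $\sigma_t-\sigma_{t-1}$, and the squared gradient is a multiple of $\sigma_t^2-\sigma_{t-1}^2$. After $\sigma_t-\sigma_{t-1}$ is factored out, what remains is bounded by inspection, and a single telescoping sum finishes the analysis of the trajectory.

Section~\ref{sec:rw} describes the earlier proofs and the ideas we take from them. Section~\ref{sec:algo} states the problem and the algorithm, Section~\ref{sec:proof} contains the theorem and its complete proof, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:rw}

The two-sum analysis appears in the work of \citet{Zinkevich03} on online gradient descent. \citet{Duchi11} and \citet{McMahan10} introduced coordinate-wise adaptive step sizes, and the summation lemma they use goes back to \citet{Auer02}. The shortest treatment of AdaGrad that we know is that of \citet{Streeter10}, also presented by \citet{Orabona19}. Streeter and McMahan work one coordinate at a time, as we do. They then invoke Zinkevich's bound and prove the summation lemma by induction and a derivative computation. \citet{Gupta17} replace that lemma by a be-the-leader argument over preconditioners, and keep the summation by parts. The two errors are still treated separately in the recent upper bounds of \citet{Ou26} and in the exact identities for preconditioned SGD of \citet{Balsubramani26}. In ordinary AdaGrad the step and the accumulator use the same vector. In AdaGradBNG they do not, and \citet{Yu17} adapt the argument of Duchi et al.\ accordingly.

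Proofs that examine one step of a potential function are surveyed by \citet{Bansal19}. The idea closest to ours is in \citet[Sections 3.1.2 and 4.3]{Rodomanov24}. They use the squared distance divided by a scalar step size as a potential, design a step-size rule that balances the two errors, and interpret AdaGrad as balancing an upper estimate of them. We use the same kind of potential in each coordinate. For AdaGradBNG no balance equation has to be imposed, since the common factor is present exactly and for every choice of parameters.

The other ingredients are also classical. Factoring a difference of squares is a familiar way to prove the summation lemma, and the passage to the averaged iterate is the standard online-to-batch conversion \citep{CesaBianchi04}. Our contribution is to combine the potential and the factorization into identity~\eqref{eq:identity}, which takes the place of both time-sum estimates. No result from these papers is used in the proof.

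\section{Algorithm Framework}\label{sec:algo}

We consider the problem
\[
\min_{x\in\R^d} f(x),\qquad f(x)=\E\,F(x,\xi),
\]
where $f$ is finite everywhere. The coordinates are divided into blocks $I_1,\dots,I_B$ of sizes $d_1,\dots,d_B$, and $v^i$ denotes the restriction of a vector $v\in\R^d$ to $I_i$. The mini-batches $\xi_1,\xi_2,\dots$ are independent copies of $\xi$, and $F'(x,\xi)$ is a subgradient of $F(\cdot,\xi)$ at $x$. Algorithm~\ref{algo} is Algorithm~2 of \citet{Yu17} written in coordinates, with the convention that a zero block is normalized to zero.

\begin{algorithm}[htb]
\caption{AdaGradBNG \citep{Yu17}}\label{algo}
\begin{algorithmic}[1]
\STATE Fix $x_1\in\R^d$ and $\delta,\eta>0$, and set $s_0=0\in\R^d$.
\FOR{$t=1,2,\dots$}
\STATE $G_t=F'(x_t,\xi_t)$, and $g_t^i=G_t^i/\|G_t^i\|_2$ for each block $i$
\STATE $s_{t,j}=(g_{1,j}^2+\dots+g_{t,j}^2)^{1/2}$ for each coordinate $j$
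\STATE $x_{t+1,j}=x_{t,j}-\tau_{t,j}\,g_{t,j}$, where $\tau_{t,j}=\eta\|G_t^i\|_2/(\delta+s_{t,j})$ for $j\in I_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $j\in I_i$ we have $G_{t,j}=\|G_t^i\|_2\,g_{t,j}$, so lines 5 and 4 give
\begin{equation}\label{eq:rules}
x_{t+1,j}=x_{t,j}-\frac{\eta\,G_{t,j}}{\delta+s_{t,j}},
\qquad\qquad
G_{t,j}^2=\|G_t^i\|_2^2\,\bigl(s_{t,j}^2-s_{t-1,j}^2\bigr).
\end{equation}

\section{Convergence Analysis}\label{sec:proof}

Write $\bar x_T=\frac1T\sum_{t=1}^Tx_t$ and $\|v\|_{H_1}^2=\sum_{j=1}^d(\delta+s_{1,j})v_j^2$. The quantity $\|s_T^i\|_1$ below is the one that Yu et al.\ write as the sum of $\|g_{1:T,j}\|_2$ over block $i$. Their bound contains $H_1$, which depends on $\xi_1$. We prove it for every realization of $H_1$, and hence also with that term replaced by its expectation.

\begin{theorem}[{\citealp[Theorem 1]{Yu17}}]\label{thm:main}
Let $F(\cdot,\xi)$ be convex for every $\xi$, and fix $x^*\in\R^d$, for instance a minimizer of $f$. Assume that there are constants $M_1,\dots,M_B$ and $D_\infty$ such that, almost surely, $\|G_t^i\|_2\le M_i$ and $\|x_t-x^*\|_\infty\le D_\infty$ for all $t$ and $i$. Then for every $T\ge1$,
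\begin{align*}
\E[f(\bar x_T)-f(x^*)]
&\le\frac{\|x_1-x^*\|_{H_1}^2}{2\eta T}+\frac{D_\infty^2\sqrt{Bd}}{2\eta\sqrt T}
+\sum_{i=1}^B\frac{\eta M_i^2\,\E\|s_T^i\|_1}{T}\\
&\le\frac{\|x_1-x^*\|_{H_1}^2}{2\eta T}+\frac{D_\infty^2\sqrt{Bd}}{2\eta\sqrt T}
+\sum_{i=1}^B\frac{\eta M_i^2\sqrt{d_i}}{\sqrt T}.
\end{align*}
\end{theorem}

\begin{proof}
Fix $j\in I_i$ and put $u_t=x_{t,j}-x_j^*$, $\sigma_t=s_{t,j}$ and $P_t=(\delta+\sigma_{t-1})u_t^2$. Using the two relations in~\eqref{eq:rules} in turn,
\begin{align}
2\eta\,G_{t,j}u_t+P_{t+1}-P_t
&=(\sigma_t-\sigma_{t-1})\,u_t^2+\frac{\eta^2G_{t,j}^2}{\delta+\sigma_t}\notag\\
&=(\sigma_t-\sigma_{t-1})\left[u_t^2+\eta^2\|G_t^i\|_2^2\,\frac{\sigma_t+\sigma_{t-1}}{\delta+\sigma_t}\right].\label{eq:identity}
\end{align}
Since $0\le\sigma_{t-1}\le\sigma_t$, the first factor is nonnegative and the bracket is at most $D_\infty^2+2\eta^2M_i^2$. Summing over $t$, with $\sigma_0=0$ and $P_{T+1}\ge0$, gives
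\begin{equation}\label{eq:coordinate}
2\eta\sum_{t=1}^TG_{t,j}u_t\le\delta u_1^2+(D_\infty^2+2\eta^2M_i^2)\,s_{T,j}.
\end{equation}

By convexity, $\langle G_t,x_t-x^*\rangle\ge F(x_t,\xi_t)-F(x^*,\xi_t)$. Given $x_t$, the right side has mean $f(x_t)-f(x^*)$, because $\xi_t$ is independent of $x_t$. Jensen's inequality and the sum of~\eqref{eq:coordinate} over $j$ therefore yield
\begin{align}
\E[f(\bar x_T)-f(x^*)]
&\le\frac1T\,\E\sum_{t=1}^T\langle G_t,x_t-x^*\rangle\notag\\
&\le\frac{\delta\|x_1-x^*\|_2^2}{2\eta T}
+\sum_{i=1}^B\left(\frac{D_\infty^2}{2\eta}+\eta M_i^2\right)\frac{\E\|s_T^i\|_1}{T}.\label{eq:sharp}
\end{align}
Finally, $\delta\|x_1-x^*\|_2^2\le\|x_1-x^*\|_{H_1}^2$ and $\|s_T^i\|_2^2=\sum_{t=1}^T\|g_t^i\|_2^2\le T$. By the Cauchy--Schwarz inequality,
\[
\sum_{i=1}^B\|s_T^i\|_1\le\sqrt d\,\|s_T\|_2\le\sqrt{BdT}
\qquad\text{and}\qquad
\|s_T^i\|_1\le\sqrt{d_iT}.
\]
The first of these, applied to the $D_\infty^2$ terms of~\eqref{eq:sharp}, gives the first inequality of the theorem. The second gives the second.
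\end{proof}

\begin{remark}
Identity~\eqref{eq:identity} holds for any sequence of vectors $G_t$, with no convexity or boundedness assumption. It also shows where the constants of the theorem come from. Each boundedness assumption controls one term of the bracket, and the factor $2$ usually supplied by the summation lemma is the bound $(\sigma_t+\sigma_{t-1})/(\delta+\sigma_t)\le2$.
\end{remark}

\begin{remark}
The intermediate bound~\eqref{eq:sharp} is slightly stronger than Theorem~\ref{thm:main}. Using $\|s_T^i\|_1\le\sqrt{d_iT}$ in all of its terms gives
\[
\E[f(\bar x_T)-f(x^*)]\le\frac{\delta\|x_1-x^*\|_2^2}{2\eta T}
+\frac1{\sqrt T}\sum_{i=1}^B\left(\frac{D_\infty^2}{2\eta}+\eta M_i^2\right)\sqrt{d_i}.
\]
Here the right side is deterministic, and $\sum_i\sqrt{d_i}\le\sqrt{Bd}$. Yu et al.\ illustrate the benefit of blocks with $B=2$ and $d_1\ll d$. In that example the factor multiplying $D_\infty^2$ drops from $\sqrt{2d}$ to $\sqrt{d_1}+\sqrt{d_2}$, which is close to its value $\sqrt d$ for a single block.
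\end{remark}

\section{Conclusion}\label{sec:conclusion}

In this paper, we derived the convergence theorem for AdaGradBNG from one scalar identity. The change of metric and the squared gradient are both multiples of the increment of the accumulator, so they can be bounded together within a single step. The rest of the proof is a telescoping sum, convexity and the Cauchy--Schwarz inequality.

\end{document}
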